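# When every second round is wasted: tight limits on distributed eigenspace estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that several machines hold symmetric $d\times d$ matrices, each within $\varepsilon$ of their average in spectral norm, and that the average has unit eigengap. The Procrustes fixing method of Charisopoulos, Benson and Damle recovers its leading eigenspace with error $O(\varepsilon^2)$ in one round of communication. We determine how far this guarantee can be improved by protocols with arbitrary messages, shared randomness and any fixed number $k$ of rounds. If the coordinator holds no data, and the budget lies between the cost of sending local bases and $\varepsilon^2d^2$ bits, the optimal error is of order $\varepsilon^{2\lceil k/2\rceil}$. Thus two rounds are no better than one, four are no better than three, and so on. More generally, for even $k$, a subquadratic budget of $B$ bits, and a coordinator that knows the average to accuracy $\rho\ge\varepsilon$, the optimal error is of order $\varepsilon^k\min\{1,\rho,\varepsilon d/\sqrt B\}$. The upper and lower bounds agree up to constants that depend only on $k$.

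## 1 Overview & Background

In federated computation, machines that hold data report to a coordinator that often holds none. Rounds of communication are expensive, and sending whole matrices is usually impossible. For eigenspace estimation, a single cheap round already achieves a good deal. Charisopoulos, Benson and Damle [4] align the local eigenspaces with a reference and average them. Their deterministic analysis shows that local perturbations of size $\varepsilon$ cancel to first order, leaving an error $O(\varepsilon^2)$. It is natural to expect a second round to reduce this to $O(\varepsilon^3)$.

Consider the model problem of computing the top eigenvector $v$ of $X=\frac1m\sum_iX^i$. After one round, everyone knows an estimate $\hat v$ with error of order $\varepsilon^2$. The local residuals $g^i=(I-\hat v\hat v^\top)X^i\hat v$ have size $\varepsilon$, while their average $g$ has size $\varepsilon^2$. The missing correction is approximately $Rg$, where $R=(\lambda_1(X)I-X)^\dagger$.

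In a second round the coordinator can learn $g$, but it does not know $R$. Machine $i$ has an approximation $R^i=R+O(\varepsilon)$, but it does not yet know $g$. If it sends $R^ig^i$, the average of these messages misses $Rg$ by about $\varepsilon\cdot\varepsilon$, which is the size of the correction itself.

This calculation concerns one method, and a cleverer encoding might avoid the problem. We show that none does, and that the obstruction returns at every even round.

### 1.1 Contribution & outline

Theorem 1 gives the minimax error of $k$-round protocols in the deterministic setting of [4], for any number $m\ge2$ of machines and any target dimension $r$. For odd $k$ it is of order $\varepsilon^{k+1}$. For even $k$ it is of order
$$\varepsilon^k\min\Big\{1,\ \rho,\ \frac{\varepsilon d}{\sqrt B}\Big\},$$
where $B$ is the total number of bits and $\rho$ is the accuracy of the coordinator's prior knowledge of $X$. The two nontrivial terms correspond to two ways of using the last round. The coordinator can apply its own preconditioner, or the machines can spend bits to agree on one. Up to constants, nothing else helps.

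The exponent $k+1$ is the one that a pointer-chasing argument suggests, and we obtain the odd case as a by-product. The main contribution is the even case, where the error can be larger than $\varepsilon^{k+1}$ by a factor $1/\varepsilon$. That lower bound fails once the coordinator sees a single local matrix. Its proof uses strongly correlated inputs, together with the fact that the last messages are sent simultaneously.

Section 2 states the result and derives it from five lemmas, which are proved in the appendices.

### 1.2 Related work

One-round methods include sign fixing [9], projector averaging [8] and Procrustes fixing [4]. The lower bounds on bias in [8, 9] concern the particular estimators studied there. The multi-round methods of [5, 9] precondition with the data of one machine. Li, Zhang and Zhou [12] show that a second round closes a statistical efficiency gap in the spiked model with isotropic noise, where a good preconditioner is available from the model itself.

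For quadratic optimization, DANE [14] contracts the error by $O(\varepsilon^2)$ in every two rounds. Algorithm 1 below carries that idea over to eigenspaces. Quantized preconditioners, at a cost quadratic in $d$, appear in [1]. Our cheaper agreement step applies the sampling protocol of Braverman and Rao [3], in a Poisson form close to [11].

**Lower bounds on rounds.** For convex optimization with similar local objectives, Arjevani and Shamir [2] prove multi-round lower bounds under a span assumption. They also prove an unrestricted one-round bound of $\Omega(d^2)$ bits, in a regime corresponding to $\varepsilon\gtrsim1$, and ask for unrestricted multi-round bounds. Wang [18] studies a coordinator without data, with accuracy-dependent lower bounds for zero-respecting algorithms. Our instance borrows the chain structure of these constructions.

The induction in Lemma 3 follows the pattern of the pointer-chasing argument of Nisan and Wigderson [13], with Talagrand's inequality [16] as the main tool. See [10] for an entropy argument about matrix chains over $\mathbb F_2$. We know of no earlier result showing that even rounds fail to help, or identifying the threshold $\varepsilon^2d^2$.

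### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|u\|_{L^p}=(\mathbb E\|u\|^p)^{1/p}$. The distance $\operatorname{dist}(U,V)$ is the spectral norm of the difference of the orthogonal projectors onto the two column spaces. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $k$. The symbol $O(s)$ may denote a vector or matrix of norm $\lesssim s$.

Let $X=V_1\Lambda_1V_1^\top+V_2\Lambda_2V_2^\top$, where $\Lambda_1$ holds the $r$ largest eigenvalues. We set
$$D_{ab}=V_a^\top DV_b,\qquad \mathcal S(Z)=Z\Lambda_1-\Lambda_2Z.$$
A subspace has *coordinate* $Z$ if it is the column space of $V_1+V_2Z$. A *standard* matrix is an $n\times n$ matrix with independent $N(0,1/n)$ entries.

## 2 Distributed eigenspace estimation in $k$ rounds

Machine $i\in\{1,\dots,m\}$ holds a symmetric matrix $X^i\in\mathbb R^{d\times d}$. The coordinator holds a symmetric matrix $X^0$, which represents its prior knowledge. The target is the leading $r$-dimensional eigenspace $V_1$ of $X=\frac1m\sum_{i=1}^mX^i$. We rescale so that the eigengap is at least one.

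**Assumption 1.** For known parameters $\varepsilon,\rho,\kappa$:

- $\lambda_r(X)-\lambda_{r+1}(X)\ge1$ and $\|X\|\le\kappa$;
- the errors $E^i=X^i-X$ satisfy $\|E^i\|\le\varepsilon$ for $1\le i\le m$;
- $\|X^0-X\|\le\rho$.

A coordinator without data corresponds to $\rho=\infty$.

In each round of a *protocol*, all machines send messages simultaneously. Broadcasts by the coordinator are free. Thus the message of machine $i$ may be any measurable function of $X^i$, $X^0$, a shared random seed, and all messages from earlier rounds. After round $k$, the coordinator outputs an $r$-dimensional subspace determined by $X^0$, the seed and the transcript. The protocol uses $B$ bits if, for each $X^0$ and each seed, there are at most $2^B$ possible transcripts over all symmetric inputs.

Let $\mathrm{err}_k$ be the infimum of all $\zeta$ for which some $k$-round, $B$-bit protocol has the following guarantee: on every input satisfying Assumption 1, its output is within distance $\zeta$ of $V_1$ with probability at least $9/10$.

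### 2.1 Corrected Procrustes fixing

The *Procrustes average* [4] of orthonormal bases $U^1,\dots,U^m$ is the column space of $\frac1m\sum_iU^iQ^i$, where $Q^i$ minimizes $\|U^iQ-U^1\|_F$ over orthogonal $Q$. The following algorithm alternates between this average and a correction of the local matrices.

> **Algorithm 1** (corrected Procrustes fixing with precision $\xi$).
> Set $Y^i=X^i$. For $j=1,2,\dots$:
>
> **Round $2j-1$.** Machine $i$ sends an orthonormal basis of the leading eigenspace of $Y^i$, rounded to a $\xi$-net of orthonormal bases. Let $V^{(j)}$ be an orthonormal basis of the Procrustes average.
>
> **Round $2j$.** With $V=V^{(j)}$, machine $i$ sends a rounding $N^i$ of $X^iV$ to accuracy $\xi$. It then sets $H^i=N^i-\frac1m\sum_lN^l$ and
> $$Y^i=X^i-H^iV^\top-V(H^i)^\top+\tfrac12V\big(V^\top H^i+(H^i)^\top V\big)V^\top.$$

Rounding is in spectral norm. By the volume bound for nets, each message takes $O(dr\log(\kappa/\xi))$ bits. Ties, degenerate cases and out-of-range inputs are handled by a fixed rule.

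Since $\sum_iH^i=0$ and $H^i=E^iV+O(\xi)$, the corrected matrices satisfy
$$\frac1m\sum_iY^i=X,\qquad Y^i=X+(I-VV^\top)E^i(I-VV^\top)+O(\xi).\tag{1}$$
The correction preserves the average and removes the action of each local error on the current estimate.

We can now state the main result.

**Theorem 1.** *For every $k\ge1$ there are $c,C>0$, depending only on $k$, with the following property. Let $m\ge2$, $r\ge1$, $\kappa\ge4$, $0<\varepsilon\le c$ and $\varepsilon\le\rho\le\infty$. If*
$$C\,mdr\log(\kappa/\varepsilon)\le B\le c\,d^2,\tag{2}$$
*then*
$$\mathrm{err}_k\asymp\begin{cases}\varepsilon^{k+1},&k\text{ odd},\\[4pt] \varepsilon^k\min\Big\{1,\ \rho,\ \dfrac{\varepsilon d}{\sqrt B}\Big\},&k\text{ even}.\end{cases}$$
*The lower bounds hold even when all inputs are positive definite.*

**Remark 1.** The left side of (2) is the cost of sending a bounded number of bases per machine. The right side is a small constant number of bits per matrix entry. In place of the left inequality, the lower bounds need only $B\ge Cd\log(1/\varepsilon)$ and $d\ge2r$.

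### 2.2 Proof outline

**The upper bound.** The first ingredient identifies the leading term in the error of Algorithm 1. Its size gives the upper bound for odd $k$. Its exact form is needed for the lower bound.

**Lemma 1.** *Let Assumption 1 hold, with $\varepsilon$ sufficiently small and $\xi\le\varepsilon^{k+2}$. Each estimate $V^{(j)}$ computed within $k$ rounds has a coordinate $Z_j$ with $\|Z_j\|\lesssim\varepsilon^{2j}$. These coordinates satisfy*
$$Z_1=\frac1m\sum_i\mathcal S^{-1}\Big(E^i_{22}\,\mathcal S^{-1}(E^i_{21})-\mathcal S^{-1}(E^i_{21})\,E^i_{11}\Big)+O(\varepsilon^3),\tag{3}$$
$$Z_{j+1}=-\frac1m\sum_i\mathcal S^{-1}\Big(E^i_{22}\,\mathcal S^{-1}(E^i_{22}Z_j)\Big)+O(\varepsilon^{2j+3}).\tag{4}$$

*Proof.* See Appendix B.1. ∎

To profit from a final even round, the machines need one approximation of $X$ on which they agree exactly. Since their matrices are already close, this costs far less than transmitting a matrix.

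**Lemma 2.** *Let Assumption 1 hold and let $s\ge\varepsilon$. Using shared randomness, machine 1 can send one message of $O(\varepsilon^2d^2/s^2+\log m)$ bits so that, with probability at least $0.97$, all machines obtain the same symmetric matrix $\tilde X$, and $\|\tilde X-X\|\lesssim s$.*

*Proof.* See Appendix B.2. ∎

**Proposition 1.** *Let Assumption 1 hold. Suppose that all machines know a symmetric $\tilde X$ with $\|\tilde X-X\|\le\beta$, where $\varepsilon\le\beta\le1/24$, and a subspace at distance $\eta\le1/4$ from $V_1$. Then one round with $O(dr\log(1/\xi))$ bits per machine gives the coordinator a subspace at distance $O(\beta\eta+\xi)$ from $V_1$, for any $\xi\le1/2$.*

*Proof.* In this proof, blocks, coordinates and $\mathcal S$ refer to a common eigenbasis $[\tilde V_1\ \tilde V_2]$ of $\tilde X$, whose eigengap is at least $1/2$. Define
$$\Phi_D(Z)=\mathcal S^{-1}\big(D_{21}+D_{22}Z-ZD_{11}-ZD_{12}Z\big).\tag{5}$$
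By Lemma 6 in Appendix A, $V_1$ has a coordinate $Z_*$ with $Z_*=\Phi_{X-\tilde X}(Z_*)$ and $\|Z_*\|\le1/6$. By the same lemma, the known subspace has a coordinate $\hat Z$ with $\|\hat Z\|\le1$ and $\|\hat Z-Z_*\|\le2\eta$.

Machine $i$ sends $\tilde V_1+\tilde V_2\Phi_{X^i-\tilde X}(\hat Z)$, which has norm at most $2$, rounded to accuracy $\xi$. The map $D\mapsto\Phi_D(\hat Z)$ is linear, so the messages average to
$$\tilde V_1+\tilde V_2\Phi_{X-\tilde X}(\hat Z)+O(\xi).$$
The map $\Phi_{X-\tilde X}$ is $8\beta$-Lipschitz, so this average equals $\tilde V_1+\tilde V_2Z_*+O(\beta\eta+\xi)$. All singular values of $\tilde V_1+\tilde V_2Z_*$ are at least one. The column space of the average therefore has the stated accuracy. ∎

*Proof of the upper bound in Theorem 1.* Take $\xi=\varepsilon^{k+2}$. For odd $k$, apply Lemma 1.

For even $k$, put $\mu=\min\{1,\rho,\varepsilon d/\sqrt B\}$, and note that $\mu\ge\varepsilon$. The first $k-1$ rounds of Algorithm 1 give error $O(\varepsilon^k)$, which suffices unless $\mu$ is below a small constant. In that case we obtain a common matrix $\tilde X=X+O(\mu)$ as follows.

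- If $\mu=\rho$, take $\tilde X=X^0$.
- Otherwise, run Lemma 2 during round one, with $s$ a sufficiently large constant multiple of $\mu$. This takes at most $B/2$ bits.

Applying Proposition 1 in round $k$ gives error $O(\mu\varepsilon^k)$. ∎

**The lower bound.** We first study a game between two parties. For $1\le t\le k+1$, let the *layer* $\mathcal L_t=(W_t,G_t,G'_t)$ consist of standard matrices, all independent. Fix scales $0<\nu\le\tau\le\sigma$, and put $\sigma_1=\dots=\sigma_k=\sigma$ and $\sigma_{k+1}=\tau$. The parties hold $A=(A_t)_t$ and $A'=(A'_t)_t$, where
$$A_t=\sigma_tW_t+\nu G_t,\qquad A'_t=\sigma_tW_t+\nu G'_t.$$
The common term $\sigma_tW_t$ hides the difference $A_t-A'_t$ from each party. With $e$ the first basis vector of $\mathbb R^n$, set
$$F_t=\frac{G_t-G'_t}{\sqrt2}=\frac{A_t-A'_t}{\sqrt2\,\nu},\qquad u_t=F_t\cdots F_1e.$$

The parties run a deterministic protocol with $k$ rounds of simultaneous messages and at most $2^b$ transcripts, where $b\ge n$. Let $\Pi_t$ be the transcript of the first $t$ rounds. Let $\mathcal G_t$ be the $\sigma$-field generated by $A$, $\Pi_{t-1}$ and the layers $\mathcal L_s$ with $s>t$. Define $\mathcal G'_t$ in the same way with $A'$ in place of $A$.

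Writing $\mathcal W$ for the quadratic Wasserstein distance, put
$$w(u\mid\mathcal G)=\Big(\mathbb E\,\mathcal W^2\big(\operatorname{Law}(u\mid\mathcal G),\,N(0,I_n/n)\big)\Big)^{1/2}.$$
The next lemma says that, before round $t$, the vector $u_t$ looks nearly Gaussian to each party.

**Lemma 3.** *For $1\le t\le k+1$,*
$$w(u_t\mid\mathcal G_t)+w(u_t\mid\mathcal G'_t)\lesssim\frac{\nu}{\sigma_t}+\frac{\sqrt b}{n}.$$

*Proof.* See Appendix B.3. ∎

The central step concerns $W_{k+1}u_k$. Both parties know $W_{k+1}$ approximately, and $k$ rounds are enough to reveal $u_k$. Even so, the transcript does not predict their product.

**Lemma 4.** *We have*
$$\big\|\mathbb E[W_{k+1}u_k\mid\Pi_k]\big\|_{L^2}\lesssim\frac\tau\sigma+\frac{\tau\sqrt b}{\nu n}.$$

*Proof.* See Appendix B.4. ∎

We now embed the game in an eigenvector problem. Split $\mathbb R^{(k+2)n}$ into blocks $0,\dots,k+1$, write $[x]_t$ for block $t$ of a vector $x$, and place $e$ in block $0$. For $M=(M_1,\dots,M_{k+1})$, let $T(M)$ have $M_t$ in block $(t,t-1)$, its transpose in block $(t-1,t)$, and zeros elsewhere.

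In the *core instance*, the coordinator holds $X^0=2ee^\top$. The first $\lceil m/2\rceil$ machines hold $X^0+T(A)$, and the rest hold $X^0+T(A')$. Put $p=\lceil m/2\rceil/m$ and $q=1-p$, so that $pq\ge2/9$. Then
$$X=2ee^\top+T(pA+qA').$$

Let $\mathcal E$ be the event that all $W_t,G_t,G'_t$ have norm at most $3$, and that $\|u_{k+1}\|$ and $\|W_{k+1}u_k\|$ are at least $0.99$. For large $n$ it has probability at least $0.99$, by (10) in Appendix A. On $\mathcal E$,
$$\|X-X^0\|\le12\sigma,\qquad\|E^i\|\le12\nu.\tag{6}$$
For small $\sigma$, let $(\lambda,v)$ be the top eigenpair of $X$, with $\|v\|=1$ and $\langle v,e\rangle>0$.

**Lemma 5.** *Let $\sigma$ be sufficiently small and put $\ell=2\lceil k/2\rceil$. Run Algorithm 1 on the core instance with $r=1$ and $\xi=\nu^{k+2}$. Let $\hat v=\pm V^{(\ell/2)}$, with $\langle\hat v,e\rangle\ge0$. On $\mathcal E$,*
$$\|\hat v-v\|\lesssim\nu^\ell,\qquad[\hat v-v]_\ell=a\nu^\ell\big(u_\ell+O(\sigma)\big),\qquad a:=-(-pq/2)^{\ell/2}.$$

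*Proof.* See Appendix B.5. ∎

Any protocol that does much better than Algorithm 1 must reveal the error of Algorithm 1. We show that this contradicts Lemma 3 or Lemma 4.

*Proof of the lower bound in Theorem 1.* Let $\theta>0$ be a small constant, to be chosen in terms of $k$. Implied constants in this proof do not depend on $\theta$. Set
$$n=\Big\lfloor\frac{d-r+1}{k+2}\Big\rfloor,\quad\nu=\theta^3\varepsilon,\quad\tau=\min\Big\{\theta^2,\ \theta^2\rho,\ \frac{\theta\nu d}{\sqrt B}\Big\},\quad\sigma=\frac\tau\theta.$$
Take $c\le\theta^4$ and $C$ sufficiently large in terms of $k$ and $\theta$. Then (2) ensures that $n\asymp d$ and that $n$ is large. Using $\rho\ge\varepsilon$ and $\sqrt B\le\theta^2d$, we have
$$\sigma\le\theta\min\{1,\rho\},\qquad\frac\nu\tau\le\theta,\qquad\frac\tau\sigma=\theta,\qquad\frac{\tau\sqrt B}{\nu d}\le\theta.\tag{7}$$

Extend each core matrix, including $X^0$, to dimension $d$ by a direct sum with $2I_{r-1}$ and a zero block. Then add $I_d$. By (6) and (7), on $\mathcal E$ the resulting inputs are positive definite and satisfy Assumption 1. The target eigenspace is spanned by $v$ and $r-1$ fixed coordinate vectors orthogonal to the core.

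Suppose that a protocol achieves error
$$\zeta=\theta\nu^{k+1}\quad(k\text{ odd}),\qquad\zeta=\theta\tau\nu^k\quad(k\text{ even}).$$
Since $\tau\ge\theta^4\min\{1,\rho,\varepsilon d/\sqrt B\}$, it suffices to derive a contradiction.

Fix the seed so that, with probability at least $0.89$, the event $\mathcal E$ holds and the protocol succeeds. Call this the good event. Project $e$ onto the output subspace, restrict to the core, and normalize. On the good event, this gives a vector $v^\circ=v+O(\zeta)$.

The two parties simulate this protocol and, in parallel, $k$ rounds of Algorithm 1 on the core. In Algorithm 1, machines with equal inputs send equal messages, so it adds $O(n\log(1/\nu))\le B$ bits. Lemmas 3 and 4 therefore apply to the combined transcript with $b=2B$. In each parity case, we construct a target $U$ and a function $\hat U$ of $\Pi_k$ such that
$$\hat U=U+O(\theta)\ \text{ on the good event},\qquad\|\mathbb E[U\mid\Pi_k]\|_{L^2}\lesssim\theta.\tag{8}$$

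*Odd $k$.* Take $U=u_{k+1}$ and $\hat U=[\hat v-v^\circ]_{k+1}/(a\nu^{k+1})$. Lemma 5 gives the first part of (8). The distance between the means of two laws is at most their Wasserstein distance. Hence Lemma 3 gives
$$\|\mathbb E[U\mid\Pi_k]\|_{L^2}\le w(u_{k+1}\mid\mathcal G_{k+1})\lesssim\frac\nu\tau+\frac{\sqrt B}{d}\lesssim\theta.$$

*Even $k$.* Round $k$ of Algorithm 1 reveals a vector $y=X\hat v+O(\nu^{k+2})$. The Rayleigh quotient is accurate to second order, so
$$\hat\lambda:=\hat v^\top y=\lambda+O(\nu^{2k}+\nu^{k+2})=\lambda+O(\nu^{k+2}).$$
Since $Xv=\lambda v$, on the good event we get
$$y-\hat\lambda v^\circ=X(\hat v-v)+O(\zeta+\nu^{k+2}).$$
The last block row of $X$ has one nonzero block, namely $\tau W_{k+1}+O(\nu)$ in column $k$. Lemma 5 with $\ell=k$ now gives
$$\hat U:=\frac{[y-\hat\lambda v^\circ]_{k+1}}{a\tau\nu^k}=W_{k+1}u_k+O\Big(\sigma+\frac\nu\tau+\frac{\zeta}{\tau\nu^k}\Big).$$
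With $U=W_{k+1}u_k$, both parts of (8) follow from (7) and Lemma 4.

In both cases $\mathbb E\|U\|^2=1$. Let $\phi=\hat U/\|\hat U\|$, with $\phi=0$ if $\hat U=0$. For small $\theta$, the good event implies
$$\langle U,\phi\rangle\ge\|U\|-2\|U-\hat U\|\ge0.9.$$
Applying Cauchy–Schwarz on the complement,
$$\mathbb E\langle U,\phi\rangle\ge0.9\cdot0.89-\sqrt{0.11}>0.4.$$
However, $\phi$ is a function of $\Pi_k$, so (8) gives $\mathbb E\langle U,\phi\rangle\lesssim\theta$. This is a contradiction for sufficiently small $\theta$. ∎

### 2.3 Consequences for Procrustes fixing

Specializing Theorem 1 to a coordinator without data gives the following.

**Corollary 1.** *Under the conditions of Theorem 1, if $\rho=\infty$ and $B\le\varepsilon^2d^2$, then $\mathrm{err}_k\asymp\varepsilon^{2\lceil k/2\rceil}$. In particular, one round of Procrustes fixing is optimal, up to an absolute constant, among all two-round protocols with this budget.*

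In [4], the local matrices are perturbations of a ground truth $X_\star$, and the error bound is $O(\varepsilon^2+\|X-X_\star\|)$ in our normalization. Taking $X_\star=X$ removes the second term. Corollary 1 shows that the first term cannot then be replaced by $o(\varepsilon^2)$. This applies to the iterative refinement proposed in [4], to any local debiasing, and to any additional sketches within the budget, even with a second round. In the other direction, Lemma 1 and the Davis–Kahan theorem give error $O(\varepsilon^4+\|X-X_\star\|)$ in three rounds.

**Table 1.** Order of the optimal error, for budgets satisfying (2).

| Coordinator | Budget | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|---|
| $\rho=\infty$ | $B\le\varepsilon^2d^2$ | $\varepsilon^2$ | $\varepsilon^2$ | $\varepsilon^4$ | $\varepsilon^4$ |
| $\rho=\infty$ | $B\ge\varepsilon^2d^2$ | $\varepsilon^2$ | $\varepsilon^3d/\sqrt B$ | $\varepsilon^4$ | $\varepsilon^5d/\sqrt B$ |
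| $\varepsilon\le\rho\le1$ | $B\le\varepsilon^2d^2/\rho^2$ | $\varepsilon^2$ | $\rho\varepsilon^2$ | $\varepsilon^4$ | $\rho\varepsilon^4$ |

For example, error $O(\varepsilon^3)$ costs $O(mdr\log(\kappa/\varepsilon))$ bits in three rounds. It costs the same in two rounds if the coordinator holds one local matrix. In two rounds without that matrix, it costs $\Omega(d^2)$ bits.

## 3 Discussion

Analyses of distributed algorithms often identify the coordinator with one of the machines. Theorem 1 shows that, for a fixed even number of rounds, this choice can change the optimal error by a factor $1/\varepsilon$. It also measures the value of approximate side information. Knowing $X$ to accuracy $\rho$ is worth about $\varepsilon^2d^2/\rho^2$ bits when $k$ is even, and does not change the rate when $k$ is odd.

The result has three limitations. First, the constants depend on $k$, so it does not give sharp rates for a growing number of rounds. Second, $B$ counts bits over all machines, so the range in Corollary 1 is nonempty only when $mr\log(\kappa/\varepsilon)\lesssim\varepsilon^2d$. Third, the lower bound concerns the deterministic perturbation model. It makes no claim about estimating a population eigenspace from i.i.d. samples, where one round can already be statistically optimal [4, 8].

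For $m=2$, the hard inputs are independent Gaussian perturbations of a common matrix. It would be interesting to know whether the same dependence on parity holds when the inputs are sample covariance matrices and the target is the pooled empirical eigenspace.

## Appendix A. Auxiliary results

The first lemma collects classical facts about invariant subspaces; see [15].

**Lemma 6 (Local coordinates).** *Take blocks, coordinates and $\mathcal S$ with respect to a symmetric matrix $H$ with $\lambda_r(H)-\lambda_{r+1}(H)\ge1/2$. Let $D$ be symmetric with $\|D\|\le\alpha\le1/12$, and define $\Phi_D$ by (5).*

1. *A subspace within distance $1/\sqrt2$ of the leading eigenspace of $H$ has a coordinate of norm at most $1$. Two subspaces with such coordinates $Z,Z'$ have distance between $\frac12\|Z-Z'\|$ and $\|Z-Z'\|$.*
2. *We have $\|\mathcal S^{-1}(M)\|\le2\|M\|$, and $\Phi_D$ is $8\alpha$-Lipschitz on the unit ball.*
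3. *The leading eigenspace of $H+D$ has a coordinate $Z$ with $Z=\Phi_D(Z)$ and $\|Z\|\le4\|D_{21}\|$.*

*Proof.* The norm of a coordinate is the tangent of the largest principal angle. The distance between the subspaces with coordinates $Z,Z'$ is
$$\big\|(I+ZZ^\top)^{-1/2}(Z'-Z)(I+Z'^\top Z')^{-1/2}\big\|.$$
These two facts prove part 1.

Part 2 follows from $\mathcal S^{-1}(M)=\int_0^\infty e^{t\Lambda_2}Me^{-t\Lambda_1}\,dt$ and (5).

For part 3, Weyl's inequality and the Davis–Kahan theorem [7] bound the distance between the leading eigenspaces of $H$ and $H+D$ by $\alpha/(1/2-\alpha)\le1/5$. Thus $Z$ exists and $\|Z\|\le1$. Invariance under $H+D$ gives
$$D_{21}+(\Lambda_2+D_{22})Z=Z(\Lambda_1+D_{11}+D_{12}Z),$$
which is $Z=\Phi_D(Z)$. Hence $\|Z\|\le2\|D_{21}\|+6\alpha\|Z\|$. ∎

**Lemma 7 (Procrustes average).** *If subspaces have coordinates $Z^i$ with $\|Z^i\|\le s$, and $s$ is sufficiently small, then their Procrustes average has coordinate $\frac1m\sum_iZ^i+O(s^3)$.*

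*Proof.* The average, as a subspace, does not depend on the chosen bases. Take $U^i=(V_1+V_2Z^i)(I+(Z^i)^\top Z^i)^{-1/2}$. The aligning matrix $Q^i$ is the orthogonal polar factor of $(U^i)^\top U^1=I+O(s^2)$, so $Q^i=I+O(s^2)$. Therefore
$$\frac1m\sum_iU^iQ^i=V_1\big(I+O(s^2)\big)+V_2\Big(\frac1m\sum_iZ^i+O(s^3)\Big).$$
Multiply on the right by the inverse of the coefficient of $V_1$. ∎

**Transport facts.** Let $\gamma$ be the law of a vector or matrix with independent $N(0,1/n)$ entries, equipped with the Euclidean or Frobenius metric. Talagrand's inequality [16] states that $\mathcal W^2(\pi,\gamma)\le\frac2n\mathrm{KL}(\pi\,\|\,\gamma)$ for every law $\pi$. For $F\sim\gamma$ and a $\sigma$-field $\mathcal H$, averaging gives
$$\mathbb E\,\mathcal W^2\big(\operatorname{Law}(F\mid\mathcal H),\gamma\big)\le\frac2n\,\mathrm I(F;\mathcal H),\tag{9}$$
where $\mathrm I$ is mutual information in nats. Optimal couplings can be chosen measurably in their marginals [17, Corollary 5.22]. Convexity of $\mathcal W^2$ gives $w(u\mid\mathcal G)\le w(u\mid\mathcal H)$ whenever $\mathcal G\subseteq\mathcal H$.

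**Gaussian facts.** A standard matrix satisfies $\mathbb P(\|F\|>2+s)\le e^{-ns^2/2}$ for $s\ge0$ [6, Theorem II.13]. Also, $\|u_t\|^2$ is distributed as a product of $t$ independent $\chi_n^2/n$ variables, so its mean is $1$ and its second moment is $(1+2/n)^t$. With $h(F)=(\|F\|-2)_+$, it follows that
$$\|h(F)\|_{L^4}\lesssim n^{-1/2},\qquad\|u_t\|_{L^4}\lesssim1,\qquad\mathbb E(\|u_t\|-1)^2\lesssim n^{-1}.\tag{10}$$
The vector $W_{k+1}u_k$ has the same law as $u_{k+1}$.

**Lemma 8 (A matrix applied to a nearly Gaussian vector).** *Let $Q$ be a $\mathcal G$-measurable $n\times n$ matrix with $\|(\|Q\|-4)_+\|_{L^4}\lesssim n^{-1/2}$. If $\|u\|_{L^4}\lesssim1$, then*
$$\|Qu\|_{L^2}\lesssim\Big(\frac{\mathbb E\|Q\|_F^2}{n}\Big)^{1/2}+w(u\mid\mathcal G)+n^{-1/2}.$$

*Proof.* Using conditional optimal couplings, construct $g\sim N(0,I_n/n)$ independent of $\mathcal G$, with $\|u-g\|_{L^2}=w(u\mid\mathcal G)$. Then
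$$\|Qu\|\le\|Qg\|+4\|u-g\|+(\|Q\|-4)_+\|u-g\|.$$
Independence gives $\mathbb E\|Qg\|^2=\mathbb E\|Q\|_F^2/n$. By Hölder's inequality, the last term has $L^2$ norm $O(n^{-1/2})$. ∎

## Appendix B. Omitted proofs

### B.1 Proof of Lemma 1

Consider one averaging round and write $Y^i=X+D^i$. By (1), $\sum_iD^i=0$ and $\|D^i\|\lesssim\varepsilon$. Suppose that $\|D^i_{21}\|\lesssim s$, where $\xi\le s\le\varepsilon$.

By Lemma 6, the leading eigenspace of $Y^i$ has a coordinate $Z^i=O(s)$. Its fixed-point equation gives $Z^i=\mathcal S^{-1}(D^i_{21})+O(\varepsilon s)$. Substituting once more,
$$Z^i=\mathcal S^{-1}(D^i_{21})+\mathcal S^{-1}\Big(D^i_{22}\mathcal S^{-1}(D^i_{21})-\mathcal S^{-1}(D^i_{21})D^i_{11}\Big)+O(\varepsilon^2s).$$
Rounding changes each coordinate by $O(\xi)$, and the first terms sum to zero. By Lemma 7, the Procrustes average has coordinate
$$\frac1m\sum_i\mathcal S^{-1}\Big(D^i_{22}\mathcal S^{-1}(D^i_{21})-\mathcal S^{-1}(D^i_{21})D^i_{11}\Big)+O(\varepsilon^2s+\xi).\tag{11}$$
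In the first round, take $D^i=E^i$ and $s=\varepsilon$. This gives (3).

Now suppose that $\|Z_j\|\lesssim\eta:=\varepsilon^{2j}$ and $2j+1\le k$. Let $P$ be the projector onto $V^{(j)}$. Then
$$(I-P)V_1=-V_2Z_j+O(\eta^2),\qquad(I-P)V_2=V_2+O(\eta).$$
By (1), the next perturbations satisfy
$$D^i_{21}=-E^i_{22}Z_j+O(\varepsilon\eta^2+\xi),\qquad D^i_{11}=O(\varepsilon\eta^2+\xi),\qquad D^i_{22}=E^i_{22}+O(\varepsilon\eta+\xi).$$
Insert these into (11), with $s=\varepsilon\eta$. The main term is the one in (4), and the remainder is $O(\varepsilon^3\eta+\varepsilon^2\eta^2+\xi)=O(\varepsilon^{2j+3})$. In particular $\|Z_{j+1}\|\lesssim\varepsilon^{2j+2}$, which completes the induction. ∎

### B.2 Proof of Lemma 2

On the Euclidean space of symmetric matrices, let $f_i$ be the Gaussian density proportional to $\exp(-d\|x-X^i\|_F^2/(2s^2))$. Since $\|X^1-X^i\|_F^2\le4\varepsilon^2d$,
$$\int\frac{f_1^2}{f_i}=\exp\Big(\frac{d\|X^1-X^i\|_F^2}{s^2}\Big)\le K:=\exp\Big(\frac{4\varepsilon^2d^2}{s^2}\Big).$$
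Put $L=100mK$ and $b_0=\lceil\log_2(100mL)\rceil$. The shared seed is a Poisson process of pairs $(x,t)$, with $x$ symmetric and $t>0$, of Lebesgue intensity. Each point carries an independent uniform label of $b_0$ bits.

Machine 1 selects the point $(\tilde X,\tilde t)$ minimizing $t/f_1(x)$ and sends its label. The map $(x,t)\mapsto(x,t/f_1(x))$ produces a Poisson process of intensity $f_1(x)\,dx\,dt$. Hence $\tilde X$ has density $f_1$, and $\tilde t/f_1(\tilde X)$ is an independent exponential variable of mean one. It follows that
$$\mathbb E\big[\tilde t/f_i(\tilde X)\big]\le K.$$

Machine $i$ lists the points with $t\le Lf_i(x)$ and chooses one bearing the announced label, if there is one. By Markov's inequality, the selected point is missing from the list with probability at most $K/L=1/(100m)$. The expected length of the list is $L$. So another listed point has the same label with probability at most $L2^{-b_0}\le1/(100m)$. All machines therefore recover $\tilde X$ with probability at least $0.98$.

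Finally, $\tilde X-X^1$ is distributed as $s(\Gamma+\Gamma^\top)/2$, where $\Gamma$ is $d\times d$ with independent $N(0,1/d)$ entries. Its expected norm is $O(s)$. Thus $\|\tilde X-X\|\lesssim s$ with probability at least $0.99$. ∎

### B.3 Proof of Lemma 3

We begin with two observations.

**Rectangles.** Given a transcript of $t$ rounds, let $\Omega_t$ be the set of inputs on which the first party sends its recorded messages in response to the recorded earlier messages. Define $\Omega'_t$ likewise for the second party. The transcript occurs exactly when
$$(A,A')\in\Omega_t\times\Omega'_t.$$
Because messages are simultaneous, $\Omega_t$ is determined by $\Pi_{t-1}$ and the first party's message in round $t$. It does not depend on the other message in that round. Thus $\Omega_t$ is $\mathcal G_t$-measurable. Likewise, $\Omega'_t$ is $\mathcal G'_t$-measurable.

**Information in one input.** Corresponding entries of $F_t$ and $A_t$ are jointly Gaussian with squared correlation
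$$x=\frac{\nu^2}{2(\sigma_t^2+\nu^2)}\le\frac12.$$
Their mutual information is $-\frac12\log(1-x)\le\nu^2/(2\sigma_t^2)$.

We now induct on $t$. By symmetry, at each step it suffices to treat the first party.

For $t=1$, we have $\mathrm I(u_1;\mathcal G_1)=\mathrm I(F_1e;A_1e)\le n\nu^2/(2\sigma_1^2)$. Inequality (9) gives $w(u_1\mid\mathcal G_1)\le\nu/\sigma_1$.

For the step from $t$ to $t+1$, write $F=F_{t+1}$ and let $\gamma$ be its law. Let $\mathcal H_0$ be generated by $A_{t+1}$ and all layers other than $\mathcal L_{t+1}$. Let $\mathcal H$ be generated by $\mathcal H_0$ and $\Pi_t$. Then $\mathcal G_{t+1}\subseteq\mathcal H$, and $u_t$ is $\mathcal H$-measurable. Put $\pi=\operatorname{Law}(F\mid\mathcal H)$.

*The law $\pi$ is $\mathcal G'_t$-measurable.* Given $\mathcal H_0$, all inputs except $A'_{t+1}$ are fixed, and $A'_{t+1}$ has a Gaussian law depending only on $A_{t+1}$. Conditioning further on $\Pi_t$ restricts that law to the section of $\Omega'_t$ determined by $(A'_s)_{s\ne t+1}$. Hence $\pi$ is a function of $A_{t+1}$, $(A'_s)_{s\ne t+1}$ and $\Omega'_t$. All three are $\mathcal G'_t$-measurable.

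Choose an optimal coupling $\Xi$ of $\pi$ and $\gamma$, measurably in $\pi$, and define
$$Q=\Big(\int(M-\tilde M)^\top(M-\tilde M)\,d\Xi(M,\tilde M)\Big)^{1/2}.$$
Then $Q$ is $\mathcal G'_t$-measurable and $\|Q\|_F^2=\mathcal W^2(\pi,\gamma)$. By the chain rule,
$$\mathrm I(F;\mathcal H)=\mathrm I(F;A_{t+1})+\mathrm I(F;\Pi_t\mid\mathcal H_0)\le\frac{n^2\nu^2}{2\sigma_{t+1}^2}+b.$$
Therefore (9) yields
$$\frac{\mathbb E\|Q\|_F^2}{n}\le\frac{\nu^2}{\sigma_{t+1}^2}+\frac{2b}{n^2}.\tag{12}$$
Minkowski's inequality also gives
$$\|Q\|\le4+\big(\mathbb E[h(F)^2\mid\mathcal H]\big)^{1/2}+\|h(F)\|_{L^2}.$$
By Jensen's inequality and (10), $Q$ satisfies the hypothesis of Lemma 8.

Conditionally on $\mathcal H$, multiply both matrices of the coupling $\Xi$ by the fixed vector $u_t$. This couples $\operatorname{Law}(u_{t+1}\mid\mathcal H)$ with $N(0,\|u_t\|^2I_n/n)$ at mean squared cost $\|Qu_t\|^2$. Rescaling the Gaussian, we obtain
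$$\mathcal W\big(\operatorname{Law}(u_{t+1}\mid\mathcal H),N(0,I_n/n)\big)\le\|Qu_t\|+\big|\|u_t\|-1\big|.$$
Take $L^2$ norms and apply Lemma 8 with $\mathcal G=\mathcal G'_t$. Using (10), (12) and $n^{-1/2}\le\sqrt b/n$,
$$w(u_{t+1}\mid\mathcal G_{t+1})\le w(u_{t+1}\mid\mathcal H)\lesssim\frac{\nu}{\sigma_{t+1}}+\frac{\sqrt b}{n}+w(u_t\mid\mathcal G'_t).$$
Since $\sigma_t\ge\sigma_{t+1}$, the induction closes. ∎

### B.4 Proof of Lemma 4

Drop the index $k+1$ from $W,G,G'$. Let $\mathcal F$ be generated by $\mathcal L_1,\dots,\mathcal L_k$ and $\Pi_k$, so that $u_k$ is $\mathcal F$-measurable.

The centered Gaussian matrix
$$W-\frac\tau\nu(G+G')$$
is uncorrelated with $A_{k+1}=\tau W+\nu G$, with $A'_{k+1}=\tau W+\nu G'$, and with the first $k$ layers. All these matrices are jointly Gaussian, so it is independent of $\mathcal F$. Consequently,
$$\mathbb E[Wu_k\mid\mathcal F]=\frac\tau\nu\Big(\mathbb E[Gu_k\mid\mathcal F]+\mathbb E[G'u_k\mid\mathcal F]\Big).\tag{13}$$
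We bound the first term on the right. The second is symmetric.

Let $Q=\mathbb E[G\mid\mathcal F,W]$. By Jensen's inequality,
$$\|\mathbb E[Gu_k\mid\mathcal F]\|_{L^2}\le\|Qu_k\|_{L^2}.$$
Given $W$ and the first $k$ layers, $G$ and $G'$ are independent standard matrices. By the rectangle property in B.3, conditioning on $\Pi_k$ restricts this pair to a product set. Thus $Q$ is the mean of a standard matrix conditioned to lie in
$$\{M:(A_1,\dots,A_k,\tau W+\nu M)\in\Omega_k\}.$$
This set is determined by $A_1,\dots,A_k$, $W$ and $\Omega_k$. Hence *$Q$ is $\mathcal G_k$-measurable*. In particular, it does not depend on the second party's last message.

The matrix $G$ is independent of $W$ and the first $k$ layers, so $\mathrm I(G;\mathcal F,W)\le b$. The distance between means is at most the Wasserstein distance, so (9) gives $\mathbb E\|Q\|_F^2\le2b/n$. Also,
$$(\|Q\|-2)_+\le\mathbb E[h(G)\mid\mathcal F,W].$$
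Lemma 8 therefore applies with $\mathcal G=\mathcal G_k$. Together with Lemma 3, it gives
$$\|Qu_k\|_{L^2}\lesssim\frac{\sqrt b}{n}+\frac\nu\sigma.$$
Substituting into (13),
$$\|\mathbb E[Wu_k\mid\Pi_k]\|_{L^2}\le\|\mathbb E[Wu_k\mid\mathcal F]\|_{L^2}\lesssim\frac{\tau\sqrt b}{\nu n}+\frac\tau\sigma.\qquad∎$$

### B.5 Proof of Lemma 5

Work on $\mathcal E$, and put
$$\Delta=T(A)-T(A')=\sqrt2\,\nu\,T(F_1,\dots,F_{k+1}).$$
A fraction $p$ of the machines have $E^i=q\Delta$, and the others have $E^i=-p\Delta$. Averaging any homogeneous quadratic expression in $E^i$ therefore gives the same expression in $\Delta$, multiplied by $pq^2+qp^2=pq$.

Let $R=V_2(\lambda I-\Lambda_2)^{-1}V_2^\top$ and $z_j=V_2Z_j$. By (6), Lemma 1 applies with $12\nu$ in place of $\varepsilon$. It gives
$$z_1=pq\big(R\Delta R\Delta v-(v^\top\Delta v)R^2\Delta v\big)+O(\nu^3),$$
$$z_{j+1}=-pq\,R\Delta R\Delta z_j+O(\nu^{2j+3}).$$

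Put $J=I-ee^\top$. Since $X=2ee^\top+O(\sigma)$, we have $v=e+O(\sigma)$ and $R=\frac12J+O(\sigma)$. Since $e^\top\Delta e=0$, we also have $v^\top\Delta v=O(\sigma\nu)$. Using $\nu\le\sigma$, induction gives
$$z_j=-(-pq/4)^j(J\Delta)^{2j}e+O(\sigma\nu^{2j}).$$

Take $2j=\ell$, and note that $\ell\le k+1$. The matrix $\Delta$ connects only adjacent blocks, while $J$ is block diagonal and equals the identity outside block $0$. The only path of length $\ell$ from block $0$ to block $\ell$ moves forward at every step. Hence
$$[(J\Delta)^\ell e]_\ell=(\sqrt2\,\nu)^\ell u_\ell.$$
Finally, $z_j\perp v$, so
$$\hat v=\frac{v+z_j}{\|v+z_j\|}=v+z_j+O(\nu^{2\ell}).$$
Since $|a|\ge9^{-\ell/2}$, the last three displays prove both claims. ∎
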